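# Thompson Sampling Is Optimistic on Average

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Bayesian learning in bilinear saddle-point problems with $A$ actions and $m$ rows, where a row is an opponent's move or an unknown constraint. O'Donoghue and Lattimore showed that Thompson sampling can leave their 'optimistic' set in these problems, and bounded the regret of variational Bayesian optimistic sampling (VBOS) by $\tilde O(\sqrt{mAT})$. We ask whether the product $mA$ comes from the problem, the algorithm or the analysis, and show that it comes from the algorithm. For some priors VBOS has regret $\tilde\Omega(\sqrt{mAT})$, both in zero-sum games and in constrained bandits. By contrast, the *mean* of the Thompson sampling policy is always optimistic, and is minimax optimal up to logarithms in both settings. In constrained bandits its regret is $\tilde O(\sqrt{(m+A)T}+A\sqrt m)$, even though violations cannot cancel across rounds, and we prove a matching lower bound. With $d$-dimensional features and bounded columns the same algorithm has regret $\tilde O(\sqrt{(m+d)T\log A})$, and $\tilde O(\sqrt{(m\sqrt d+d^2)T})$ for any number of actions.

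## 1 Introduction

This paper is about learning to play a bilinear saddle-point problem whose $m\times A$ payoff matrix is unknown. In each round an agent announces a distribution over columns, draws a column from it, and receives noisy feedback. Zero-sum games and constrained bandits both have this form. Thompson sampling (TS) [3] draws a matrix from the posterior and announces the optimal policy for that matrix.

TS can be exploited in games [2]. O'Donoghue and Lattimore [1] related this to a convex set of 'optimistic' policies, which contains the TS policy in ordinary bandits but need not contain it in saddle-point problems. Their algorithm, VBOS, maximizes the function that defines this set. They bounded its Bayesian regret by $\tilde O(\sqrt{mAT})$ in both games and constrained bandits. Later work extended VBOS to Markov decision processes [7] and Gaussian process bandits [8].

We ask whether $m$ and $A$ have to multiply. In constrained bandits there is a reason to think so. After $n$ pulls a column is known to within Euclidean distance $\sqrt{m/n}$, and these errors sum to $\sqrt{mAT}$. Agrawal and Devanur [4] obtain the same product for concave rewards and convex knapsacks. If only the time-averaged policy were judged, one could hope to add the regrets of a primal and a dual learner. However, the regret in [1] judges each round's policy separately. The published guarantees that we know of for such criteria [5, 6] pay a confidence width for every action, which again gives $\sqrt{mAT}$ or more in Euclidean norm.

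We show that VBOS does pay the product, and that a small change to TS avoids it. The change is to announce the mean of the TS policy instead of a sample. This mean is optimistic. It is also a martingale, which lets the agent evaluate its current *mixture* of columns much more accurately than the columns themselves.

### 1.1 Contributions

1. We show that averaged Thompson sampling (ATS) is optimistic in every bilinear saddle-point problem (Theorem 1).
2. We prove that the two $\tilde O(\sqrt{mAT})$ bounds of [1] cannot be improved for VBOS, apart from logarithms (Theorems 3 and 6).
3. We show that ATS is minimax optimal up to logarithms in both settings (Theorems 2, 4 and 5). In constrained bandits this improves the leading term of [1] by a factor of $\sqrt{\min(m,A)}$.
4. We show that ATS adapts to linear structure (Theorem 7). The proof uses an elliptical potential lemma for martingales in which $\sqrt d$ replaces the usual $d$ (Lemma 3).

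### 1.2 Preliminaries

The matrix $R\in\mathbb R^{m\times A}$, with columns $R_j$, is drawn from a known prior. We assume throughout that $\mathbb E\exp(R_{ij}^2/4)\le2$ for each entry. This covers standard Gaussian entries and entries in $[-1,1]$, with arbitrary dependence. For a non-empty compact convex set $\Lambda\subset\mathbb R^m$ let

$$f(x)=\min_{\lambda\in\Lambda}\lambda^\top x,\qquad V^\star=\max_{\pi\in\Delta_A}f(R\pi),$$

and fix a measurable maximizer $\pi^\star(R)$.

In round $t$ each column $j$ has a potential observation $o_{tj}$. The agent announces $\pi^t\in\Delta_A$, draws $a_t\sim\pi^t$ with fresh randomness, and sees $o_{ta_t}$. We write $\mathcal F_t$ for the history before round $t$, and $\mathbb E^t,\mathbb P^t$ for conditioning on it. With the reward $r_t$ specified below for each setting,

$$\mathrm{BayesRegret}(T)=\mathbb E\sum_{t=1}^T(V^\star-r_t).$$

For a real random variable $Y$ and $x\in(0,1]$ put

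$$g(x;Y)=x\inf_{\tau>0}\tau\big(\log\mathbb E^te^{Y/\tau}+\log(1/x)\big),\qquad g(0;Y)=0.$$

The optimism map and the optimistic set of [1] are

$$\mathcal G^t(\pi)=\min_{\lambda\in\Lambda}\sum_j g(\pi_j;\lambda^\top R_j),\qquad \mathcal P^t=\{\pi\in\Delta_A:\ \mathbb E^tV^\star\le\mathcal G^t(\pi)\}.$$

VBOS announces a maximizer of $\mathcal G^t$. Our lower bounds hold however it breaks ties.

We take $m,A\ge2$ and $T\ge8$, and write $\ell=\log T$. Norms are Euclidean unless marked, and $\lesssim,\gtrsim$ hide universal constants. All proofs are in the appendix.

## 2 Thompson sampling and its average

> **Algorithm 1 (ATS).** In round $t=1,2,\dots$, announce $\pi^t=\mathbb E^t\pi^\star(R)$ and draw $a_t\sim\pi^t$.

ATS has no parameters and does not use the horizon. Its actions have the same law as those of TS, so the two differ only in the policy they announce.

For the analysis, draw an auxiliary column $J\sim\pi^\star(R)$, independently of everything else given $R$. Then $\pi^t_j=\mathbb P^t(J=j)$. The index $J$ takes the role that the best arm has in an ordinary bandit.

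### 2.1 Optimism

**Theorem 1.** *For every prior, every $\Lambda$ and every $t$, the ATS policy belongs to $\mathcal P^t$.*

Consider the counter-example of [1, 2], where $R=\mathrm{diag}(r,-1)$ and $r=\pm1$ with equal probability. TS announces either $(1,0)$ or $(1/2,1/2)$, and the second policy is not optimistic. Their average $(3/4,1/4)$ is.

### 2.2 Regret analysis

Our lower bounds for VBOS show that optimism alone cannot give a rate better than $\sqrt{mAT}$. The improvement comes from two consequences of the martingale property.

**Lemma 1.** *Under ATS, $\ \mathbb E\sum_j\max_{t\le T}\pi^t_j\le1+\log A$.*

The sum is the coverability coefficient of Xie et al. [12], applied to the policies that are actually played. For an arbitrary sequence of policies it can equal $A$.

**Lemma 2.** *Let $Y_{tj}$ be a square-integrable function of $(\mathcal F_t,o_{tj})$. Under ATS,*

$$\mathbb E\sum_{t\le T}(Y_{tJ}-Y_{ta_t})\le\Big(8A\ell\sum_{t\le T}\mathbb E[Y_{tJ}^2+Y_{ta_t}^2]\Big)^{1/2}.$$

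*If $\mathbb E^t[Y_{tj}^2\mid J]\le v$ for all $t$ and $j$, then the left side is also at most $\sqrt{8vAT}$.*

This is a second-moment form of the information-ratio argument of Russo and Van Roy [9], with power potentials as in [10, 11].

## 3 Zero-sum two-player games

Here $\Lambda=\Delta_m$. The opponent picks a row $i_t$ without seeing $a_t$. The agent observes $i_t$ and the reward $r_t=R_{i_ta_t}+\eta_t$, where the noise is conditionally centered and 1-sub-Gaussian.

As in [1], the opponent may use any strategy adapted to $\mathcal F_t$, and the posterior then does not depend on that strategy. The next theorem also allows an opponent who knows $R$, provided its strategy is part of the model from which the posterior is computed.

**Theorem 2.** *ATS has $\mathrm{BayesRegret}(T)\lesssim\sqrt{AT\ell\log(mA)}$. If the entries of $R$ lie in $[-1,1]$, then $\mathrm{BayesRegret}(T)\le4\sqrt{AT}$.*

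Once $J$ is introduced, this is essentially the known analysis of TS for adversarial bandits [10]. Posterior sampling in episodic games is studied in [13]. The rate $\sqrt{AT}$ is optimal, because a game with identical rows is a bandit [14].

Theorem 2 is consistent with the counter-example above. There the opponent always plays the second row, and the regret is linear conditionally on $r=1$ but zero on average over the prior.

Our new result for games is that VBOS misses this rate by a factor of $\sqrt m$.

**Theorem 3.** *Let $m\ge5$, $A\ge5\log_2m$ and $T\ge mA$. There are a prior on $[-1,1]^{m\times A}$, a 1-sub-Gaussian noise law and an opponent adapted to $\mathcal F_t$ for which VBOS has*

$$\mathrm{BayesRegret}(T)\gtrsim\frac{\sqrt{mAT}}{\log^2(mA)}.$$

The construction offers VBOS a sequence of tiny, unlikely gains. VBOS pursues each one with almost all of its probability mass, and each pursuit exposes it to a new uncertain entry of $R$.

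## 4 Constrained bandits

Now the agent observes a whole noisy column, $o_{tj}=R_j+\eta_{tj}$. Following [1], the reward is $r_t=f(R\pi^t)$, and the main case is

$$\Lambda_C=\{\lambda\ge0:\lambda_1=1,\ \|\lambda\|\le C\},\qquad f(x)=x_1-\sqrt{C^2-1}\,\big\|(x_2,\dots,x_m)_-\big\|.$$

The first row is the objective, and each other row is a constraint that should be non-negative. The regret of every round is non-negative, so violations cannot cancel over time. We call a prior *admissible* if, almost surely, the corresponding linear program is feasible and has a dual solution in $\Lambda_C$. This is the assumption made in [1].

Given $R$, the noise vectors of different pulls are independent, identically distributed for each column, and satisfy

$$\mathbb E[e^{u^\top\eta}\mid R]\le e^{\|u\|^2/2}\qquad\text{for all }u\in\mathbb R^m.\tag{1}$$

Independent 1-sub-Gaussian coordinates suffice, and the proof in [1] also uses sub-Gaussianity in this vector form. Some such condition is needed. If all constraints and their noises coincide, the problem is an ordinary bandit scaled by $\sqrt{m-1}$.

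### 4.1 The minimax rate

**Theorem 4.** *Let $\Lambda$ lie in the ball of radius $C$ and let $T\ge A$. For every prior, ATS has*

$$\mathrm{BayesRegret}(T)\lesssim C\ell^{3/2}\Big(\sqrt{(m+A)T}+A\sqrt m\Big).$$

The expectation defining ATS need not be computed exactly. Averaging $t$ independent TS policies in round $t$ adds at most $4C\sqrt{mT\log(2A)}$ to the regret, as we show after the proof.

**Theorem 5.** *Let $\Lambda=\Lambda_C$ with $C\ge\sqrt2$, let $T\ge A$, and let the noise be standard Gaussian. There is an admissible prior on $[-1,1]^{m\times A}$ for which every algorithm has*

$$\mathrm{BayesRegret}(T)\gtrsim C\Big(\sqrt{AT}+\frac{\sqrt{mT}}{\log^{3/2}m}+A\sqrt m\Big).$$

The middle term uses the moment-matching method developed for testing whether a Gaussian mean is non-negative [15, 16].

**Theorem 6.** *Let $\Lambda=\Lambda_C$ with $C\ge\sqrt2$ and let $T\ge A$. There are an admissible prior with independent entries, and noise satisfying (1), for which VBOS has*

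$$\mathrm{BayesRegret}(T)\gtrsim\frac{C\sqrt{mAT}}{\log(mA)}.$$

### 4.2 Linear structure

Suppose that $R_j=\Theta x_j$, where the known features $x_1,\dots,x_A$ span $\mathbb R^d$ and $\Theta\in\mathbb R^{m\times d}$ is unknown. The algorithm is unchanged, since the structure enters only through the prior.

**Theorem 7.** *Let $\Lambda$ lie in the ball of radius $C$, let $T\ge d$, and suppose that $\|R_j\|\le1$ for all $j$. For every prior, ATS has*

$$\mathrm{BayesRegret}(T)\lesssim C\ell^{3/2}\sqrt{T\min\big\{(m+d)\log A,\ \ m\sqrt d+d^2\big\}}.$$

For comparison, the linear bound of [4] reads $\tilde O(Cd\sqrt{mT})$ in Euclidean norm, in a model that allows dependent bounded coordinates. The saving comes from the following lemma. For an arbitrary sequence of policies its left side can be of order $d$ or more.

**Lemma 3.** *Suppose that $\|x_j\|\le1$ for all $j$. Let $z_t=\sum_j\pi^t_jx_j$, $\ \Sigma_t=\sum_j\pi^t_jx_jx_j^\top$ and $U_t=I+\sum_{s<t}\Sigma_s$. Under ATS,*

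$$\mathbb E\sum_{t\le T}z_t^\top U_t^{-1}z_t\lesssim\ell\,\min\{\log A,\ \sqrt{d\ell}\}.$$

## 5 Connections and interpretations

**Probability of optimality.** Without an opponent or constraints, $\pi^\star$ can be taken to be a vertex, and ATS is the posterior probability of optimality. This is the quantity that VBOS approximates in bandits [1] and in Markov decision processes [7]. Rewards are then linear in the policy, so a sample and its mean have the same expected regret. In a saddle-point problem $f$ is concave, and the two must be distinguished. Theorem 1 says that the mean is the one that inherits optimism.

**Which optimistic policy to play.** VBOS takes the most optimistic point of $\mathcal P^t$. Nothing ties that point to the earlier ones, and Theorem 6 makes it visit the columns one after another. ATS is tied to its past by the martingale property. It is unlikely ever to put much weight on a column to which it has given little.

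## 6 Conclusion

We have shown that the product $mA$ in the regret of VBOS is real and can be avoided. The mean of the TS policy is optimistic, and it attains the minimax rate up to logarithms in both games and constrained bandits.

These results have limits. The upper bounds are Bayesian and need the exact posterior, whereas VBOS needs only cumulant generating functions. The priors in Theorems 3 and 6 are designed against exact maximization of $\mathcal G^t$, so they do not determine how VBOS behaves under Gaussian priors. We also do not know whether the factor $\sqrt d$ in Theorem 7 is necessary for ATS.

## A Appendix

We generate the noise in advance, as one sequence for each column (for each entry, in games). We write $n^t_j$ for the number of pulls of column $j$ before round $t$.

By its definition, $g(x;Y)$ is concave in $x$ and monotone in $Y$. It also satisfies $g(x;aY+c)=a\,g(x;Y)+cx$ for constants $a\ge0$ and $c$.

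### Proof of Theorem 1

For an event $E$ of positive probability and any $\tau>0$, Jensen's inequality gives

$$\mathbb E^t[Y\mid E]\le\tau\log\big(\mathbb E^te^{Y/\tau}/\mathbb P^t(E)\big),$$

as in [1, Lemma 1]. Fix $\lambda\in\Lambda$. Since $V^\star\le\lambda^\top R\pi^\star(R)$,

$$\mathbb E^tV^\star\le\mathbb E^t\lambda^\top R_J=\sum_j\pi^t_j\,\mathbb E^t[\lambda^\top R_j\mid J=j]\le\sum_jg(\pi^t_j;\lambda^\top R_j).$$

Minimize over $\lambda$. ∎

### Proof of Lemma 1

Each $\pi^t_j$ is a martingale with values in $[0,1]$, so $\mathbb P(\max_t\pi^t_j\ge x)\le\min(1,\pi^1_j/x)$. Integrating over $x\in[0,1]$ gives $\mathbb E\max_t\pi^t_j\le\pi^1_j(1+\log(1/\pi^1_j))$. Sum over $j$ and bound the entropy of $\pi^1$ by $\log A$. ∎

### Proof of Lemma 2

Condition on $\mathcal F_t$ and ignore columns with $\pi^t_j=0$. Let $Q$ be the law of $o_{tj}$ and $P$ its law given $J=j$. Put $h_{tj}=\int(\sqrt{dP}-\sqrt{dQ})^2\le2$. By Cauchy–Schwarz, $|\mathbb E_PY-\mathbb E_QY|^2\le2h_{tj}(\mathbb E_PY^2+\mathbb E_QY^2)$. Hence

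$$\mathbb E^t[Y_{tJ}-Y_{ta_t}]\le\sum_j\pi^t_j\sqrt{2h_{tj}\big(\mathbb E^t[Y_{tj}^2\mid J=j]+\mathbb E^tY_{tj}^2\big)}.\tag{2}$$

Let $0<\alpha\le1/2$. If $a_t=j$, Bayes' rule gives $\pi^{t+1}_j=\pi^t_j\frac{dP}{dQ}(o_{tj})$. The inequality $x^{2\alpha}\le1+2\alpha(x-1)$, applied at $x=\sqrt{dP/dQ}$, gives $\mathbb E_Q(dP/dQ)^\alpha\le1-\alpha h_{tj}$. Given any other value of $a_t$, the mean of $\pi_j^{t+1}$ is $\pi^t_j$ and Jensen's inequality applies. Therefore

$$\mathbb E^t(\pi^{t+1}_j)^\alpha\le(\pi^t_j)^\alpha-\alpha(\pi^t_j)^{1+\alpha}h_{tj}.$$

Summing over $t$ and $j$,

$$\mathbb E\sum_{t,j}(\pi^t_j)^{1+\alpha}h_{tj}\le A^{1-\alpha}/\alpha.\tag{3}$$

Take $\alpha=1/\ell$. If $\pi^t_j\ge1/T$ then $\pi^t_j\le e(\pi^t_j)^{1+\alpha}$, and otherwise $\pi^t_jh_{tj}\le2/T$. So $\mathbb E\sum_{t,j}\pi^t_jh_{tj}\le eA\ell+2A\le4A\ell$. The first claim follows from (2) by Cauchy–Schwarz.

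For the second claim take $\alpha=1/2$. Then (2), (3) and $\sum_j(\pi^t_j)^{1/2}\le\sqrt A$ give the bound $2\sqrt v\,(T\sqrt A)^{1/2}(2\sqrt A)^{1/2}=\sqrt{8vAT}$. ∎

### Proof of Theorem 2

Let $Y_{tj}$ be the reward that column $j$ would receive in round $t$. Given $R$, the index $J$ is independent of $i_t$, so $\mathbb EY_{tJ}=\mathbb E(R\pi^\star)_{i_t}\ge\mathbb EV^\star$. The regret is thus at most the left side of Lemma 2.

By Jensen's inequality, $\mathbb E\max_{ij}R_{ij}^2\le4\log(2mA)$. Hence $\mathbb EY_{tJ}^2$ and $\mathbb EY_{ta_t}^2$ are at most $1+4\log(2mA)$, which gives the first bound. For entries in $[-1,1]$ use $v=2$. ∎

### Proof of Theorem 3

**The game.** Let $b=\lfloor\log_2(m-1)\rfloor\ge2$, $\ n=b+1$ and $N=A-2b-1\ge A/2$. There is a row labeled $0$ and a row for each string $i\in\{0,1\}^b$. Any remaining rows are filled with ones. There are $2b$ *address* columns $(l,v)\in\{1,\dots,b\}\times\{0,1\}$, $\ N$ *content* columns and one *safe* column.

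List the pairs of a string and a content column as $(i_s,j_s)$, $s=1,\dots,M$, where $mA/4\le M=2^bN\le mA$. We call $s$ a *stage*. Let $S_s$ consist of $j_s$ and the $b$ address columns $(l,(i_s)_l)$, so that $|S_s|=n$. Set

$$p=\frac1{10^6M},\quad L=\log\frac1p,\quad\gamma=\frac M{8T},\quad\theta=\frac{\sqrt\gamma}8,\quad\epsilon=\frac\theta{4L},\quad\zeta=\min\Big\{\frac\epsilon{2n},\frac1{8T}\Big\}.$$

Note that $\sqrt p<1/n$ and $16L\sqrt p\le1$. Let $X_1,\dots,X_M$ be independent Bernoulli($p$) variables, and let $0<\delta\le\epsilon/(32n)$ be chosen below. Define

$$R_{0j}=\sum_{s:\,j\in S_s}\delta^sX_s,\qquad R_{i,(l,v)}=\mathbf 1\{v\ne i_l\},\qquad R_{i_sj_s}=\theta X_s-\epsilon,\qquad R_{i,\mathrm{safe}}=0.$$

The safe column shows that $V^\star\ge0$. The noise is zero with probability $\gamma$ and standard Gaussian otherwise. A noiseless observation of entry $(i_s,j_s)$ is almost surely recognizable, and it reveals $X_s$.

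**The opponent.** The *current* stage is the first one whose entry has not been seen without noise. Call round $t$ *regular* if:

- every earlier round was regular, and its action lay in the set $S_{s'}$ of its own current stage $s'$;
- there is a current stage $s$, and $X_1,\dots,X_{s-1}$ were revealed to be zero;
- $q=\mathbb P^t(X_s=1)$ lies in $[p^2,\sqrt p]$.

The opponent plays row $i_s$ in regular rounds and row $0$ otherwise.

**VBOS in a regular round.** Let $u$ be uniform on $S_s$. We show that $\|\pi^t-u\|_1\le\zeta$ if $\delta$ is small enough.

Write $g_q(x)=g(x;X_s)=x\psi_q(\log(1/x))$. Here $\psi_q(y)=\max\{z\in[q,1]:\mathrm{kl}(z,q)\le y\}$ is the inverse of the Bernoulli rate function, and it is concave. Put $\tilde q=ng_q(1/n)=\psi_q(\log n)$. For $z\ge q$ we have $\mathrm{kl}(z,q)\le z\log(1/q)\le2Lz$. Since $\log n\ge1$, it follows that $\tilde q\ge1/(2L)$.

Every entry of $R$ is affine and non-decreasing in each $X_{s'}$. By the properties of $g$, for every $\lambda\in\Delta_m$,

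$$\sum_jg(u_j;\lambda^\top R_j)\ge\lambda^\top\tilde Ru,$$

where $\tilde R$ is obtained from $R$ by replacing $X_s$ with $\tilde q$ and every other $X_{s'}$ with zero. Row $0$ of $\tilde Ru$ equals $\delta^s\tilde q\le\epsilon/n$. Row $i_s$ equals $(\theta\tilde q-\epsilon)/n\ge\epsilon/n$. Every other row is at least $(1-\epsilon)/n\ge\epsilon/n$. Hence $\mathcal G^t(u)\ge\delta^s\tilde q$.

Taking $\lambda$ to be row $0$ gives $\mathcal G^t(\pi)\le\delta^s\big(\sum_{j\in S_s}g_q(\pi_j)+2\delta\big)$ for all $\pi$. So the VBOS policy satisfies

$$\sum_{j\in S_s}g_q(\pi^t_j)\ge ng_q(1/n)-2\delta.\tag{4}$$

For $q<x<1$ and $y=\log(1/x)$ we have $g_q'(x)=\psi_q(y)-\psi_q'(y)$, which is strictly decreasing in $x$. When $y\ge1$ it is at least $\psi_q(y)-y\psi_q'(y)\ge\psi_q(0)>0$. Thus the tangent to the concave function $g_q$ at $1/n$ has positive slope and touches it only there. It follows that $u$ is the unique maximizer of $\sum_{j\in S_s}g_q(\pi_j)$ over $\Delta_A$.

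This sum is jointly continuous in $(q,\pi)$ on the compact set $[p^2,\sqrt p]\times\Delta_A$. We can therefore fix $\delta$, independently of $s$ and $q$, so that (4) implies $\|\pi^t-u\|_1\le\zeta$.

Since $\theta q\le4L\epsilon\sqrt p\le\epsilon/4$, a regular round has

$$\mathbb E^tr_t\le\frac{\theta q-\epsilon}n+\zeta\le-\frac\epsilon{4n}.$$

Any other round has $\mathbb E^tr_t\le2\delta$.

**All rounds are regular with probability at least $1/2$.** Let $k_0=\lceil L/\gamma\rceil$, so that $k_0\theta^2\le L/32$. We exclude five events.

1. Some $X_s$ equals one. This has probability at most $Mp$.
2. For some stage, the first $k_0$ observations of its entry are all noisy. This has probability at most $Mp$.
3. For some stage, the partial sums $B_k$ of its Gaussian noises satisfy $\max_{k\le k_0}|\theta B_k|>L/4$. By the maximal inequality this has probability at most $2Mp$.
4. Some regular round draws a column outside its set $S_s$. This has probability at most $T\zeta\le1/8$.
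5. At least $M$ observations are noiseless. By Markov's inequality this has probability at most $\gamma T/M=1/8$.

Outside these events, the log-likelihood ratio of the current $X_s$ is $\theta B_k-k\theta^2/2$ for some $k<k_0$. Its absolute value is at most $L/3$, so $q\in[p^{4/3},p^{2/3}]$. By induction every round is regular. We conclude that

$$\mathrm{BayesRegret}(T)\ge\frac{T\epsilon}{8n}-2\delta T\ge\frac{T\epsilon}{16n}\gtrsim\frac{\sqrt{MT}}{nL}.\qquad∎$$

### Proof of Theorem 4

Let $\xi_t=\mathbb E^tR_J-(\mathbb E^tR)\pi^t$. Since $f$ is concave, $\mathbb E^tV^\star\le f(\mathbb E^tR_J)$. For any $\mathcal F_t$-measurable estimate $\hat R^t$, Jensen's inequality and the triangle inequality give $\mathbb E\|(\mathbb E^tR-R)\pi^t\|\le2\mathbb E\|(\hat R^t-R)\pi^t\|$. Since $f$ is $C$-Lipschitz,

$$\mathrm{BayesRegret}(T)\le C\,\mathbb E\sum_t\|\xi_t\|+2C\,\mathbb E\sum_t\|(\hat R^t-R)\pi^t\|.\tag{5}$$

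Take $\hat R^t_j$ to be the empirical mean of column $j$, or zero if $n^t_j=0$. Write $\bar n^t_j=\max(n^t_j,1)$. For each $j$,

$$\sum_{t:\,a_t=j}1/\bar n^t_j\le2+\ell.\tag{6}$$

**Concentration.** Let $Z_j(n)$ be the sum of the first $n$ noise vectors of column $j$ divided by $\sqrt n$, with $Z_j(0)=0$. Let $K$ be the largest operator norm of $Z=[Z_1(n_1),\dots,Z_A(n_A)]$ over all $0\le n_j<T$.

For fixed counts and unit vectors $u,v$, the variable $u^\top Zv$ is 1-sub-Gaussian by (1). A union bound over the counts and over $1/4$-nets of the two spheres gives $\mathbb P(K>2x)\le T^A9^{m+A}e^{-x^2/2}$. Hence $\mathbb EK^2\lesssim m+A\ell$.

Let $W$ be the maximum of $\|w\|^2/m$ over the at most $T^2$ vectors $w=R_j$ and $w=Z_j(n)$, $1\le n<T$. Each has $\mathbb Ee^{\|w\|^2/(4m)}\le2$, by Jensen's inequality over its coordinates. So $\mathbb P(W>x)\le2T^2e^{-x/4}$ and $\mathbb E(W-12\ell)_+\le8/T$. Moreover,

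$$\|\hat R^t_j-R_j\|^2\le12m\ell/\bar n^t_j+m(W-12\ell)_+.\tag{7}$$

**The first sum in (5).** Let $u_t$ be an $\mathcal F_t$-measurable unit vector with $u_t^\top\xi_t=\|\xi_t\|$, and put $Y_{tj}=u_t^\top(o_{tj}-\hat R^t_j)$. Since $J$ and $a_t$ have the same law given $\mathcal F_t$,

$$\mathbb E^t[Y_{tJ}-Y_{ta_t}]=\|\xi_t\|\qquad\text{and}\qquad\mathbb E[1/\bar n^t_J]=\mathbb E[1/\bar n^t_{a_t}].$$

Also $\mathbb EY_{tJ}^2\le1+\mathbb E\|\hat R^t_J-R_J\|^2$, and likewise for $a_t$. By (6) and (7), $\sum_t\mathbb E[Y_{tJ}^2+Y_{ta_t}^2]\lesssim T+mA\ell^2$. Lemma 2 gives

$$\mathbb E\sum_t\|\xi_t\|\lesssim\sqrt{AT\ell}+A\sqrt m\,\ell^{3/2}.$$

**The second sum in (5).** Let $w_t$ have coordinates $\pi^t_j/\sqrt{\bar n^t_j}$. Then

$$\|(\hat R^t-R)\pi^t\|\le K\|w_t\|+\sum_{j:\,n^t_j=0}\pi^t_j\|R_j\|.$$

Summed over $t$, the last term has expectation $\mathbb E\sum_t\mathbf 1\{n^t_{a_t}=0\}\|R_{a_t}\|\le\sum_j\mathbb E\|R_j\|\le2A\sqrt m$. By (6) and Lemma 1,

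$$\mathbb E\sum_t\|w_t\|^2=\mathbb E\sum_t\frac{\pi^t_{a_t}}{\bar n^t_{a_t}}\le(2+\ell)\,\mathbb E\sum_j\max_t\pi^t_j\lesssim\ell^2.$$

Cauchy–Schwarz now gives $\mathbb E\sum_tK\|w_t\|\lesssim\ell\sqrt{(m+A\ell)T}$. Substituting into (5) completes the proof. ∎

**Monte Carlo averaging.** Given $(R,\mathcal F_t)$, fresh TS policies are independent with mean $\pi^t$. Announcing the average $\hat\pi^t$ of $t$ of them therefore leaves the joint law of $R$ and the history unchanged. Moreover,

$$\mathbb E\|R(\hat\pi^t-\pi^t)\|^2\le\mathbb E\max_j\|R_j\|^2/t\le4m\log(2A)/t.$$

The additional regret is at most $4C\sqrt{mT\log(2A)}$.

### Proof of Theorem 5

Write $C_0=\sqrt{C^2-1}\ge C/\sqrt2$. It suffices to give one prior for each of the three terms. In each prior the first row is zero and some column is non-negative. Then $V^\star=0$ and $(1,0,\dots,0)$ is a dual solution, so the prior is admissible.

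**The term $A\sqrt m$.** A uniformly random column $j^\star$ is zero, and the others equal $(0,-1,\dots,-1)$. The regret is $C_0\sqrt{m-1}$ times the expected number of pulls of other columns. Until $j^\star$ is pulled, the run is the same as if there were no zero column. So with probability at least $1/2$, the first $\lfloor A/2\rfloor$ pulls all miss $j^\star$.

**The term $\sqrt{AT}$.** Let $\epsilon=\frac14\sqrt{A/T}$. The second row equals $-\epsilon$ except at a uniformly random column $j^\star$, and all other entries are zero. As in [14], compare with the model whose second row is $-\epsilon$ throughout. By Pinsker's inequality, the expected number of pulls of $j^\star$ is at most $T/A+\frac12T\epsilon\sqrt{T/A}\le5T/8$. The regret is at least $3C_0\epsilon T/8$.

**The term $\sqrt{mT}/\log^{3/2}m$.** Let $k=\lceil\log_2(4m)\rceil$ and $a=\sqrt{k/(4e)}$. We may assume that $m\ge61$ and $T\ge k$, since otherwise one of the other terms dominates up to a constant.

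Let $y_0<\dots<y_k$ be the points of $[0,a]$ at which the Chebyshev polynomial $\mathsf T_k(1-2y/a)$ equals $\pm1$, and let $y_*=-a/k^2$. Lagrange interpolation gives weights $w_i$ of alternating sign such that $P(y_*)=\sum_iw_iP(y_i)$ for all polynomials $P$ of degree at most $k$. Thus $\sum_iw_i=1$ and

$$\sum_i|w_i|=\mathsf T_k(1+2/k^2)\le\cosh2<4.$$

With $w=\sum_i(w_i)_+\le5/2$, define the probability measures

$$\nu_0=\frac1w\sum_i(w_i)_+\delta_{y_i},\qquad\nu_1=\frac1w\Big(\delta_{y_*}+\sum_i(w_i)_-\delta_{y_i}\Big).$$

They are supported in $[-a,a]$ and share their first $k$ moments. Expanding their Gaussian convolutions in Hermite polynomials and applying Cauchy–Schwarz gives

$$\mathrm{TV}\big(\nu_0*\mathcal N(0,1),\,\nu_1*\mathcal N(0,1)\big)\le\Big(\sum_{l>k}\frac{a^{2l}}{l!}\Big)^{1/2}\le\Big(\sum_{l>k}4^{-l}\Big)^{1/2}\le2^{-k}.$$

Let columns 1 and 2 be supported on disjoint blocks of $m'=\lfloor(m-1)/2\rfloor$ constraint rows, and let all further columns be copies of column 2. Choose $B\in\{1,2\}$ uniformly. The block entries of $\sqrt TR_B$ are i.i.d. from $\nu_1$, and those of $\sqrt TR_{3-B}$ are i.i.d. from $\nu_0$. The regret of round $t$ is $C_0\|(R_B)_-\|\,\pi^t(B)$, where $\pi^t(B)$ is the mass on column $B$ and its copies.

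Give the agent $T$ samples of both columns. The sample means are sufficient statistics, so the laws of the data under $B=1$ and $B=2$ are within total variation $2m'2^{-k}\le1/4$. Hence $\mathbb E\pi^t(B)\ge3/8$.

Since $\nu_1(\{y_*\})\ge2/5$ and $m'\ge30$, Hoeffding's inequality shows that $R_B$ has at least $m'/5$ negative entries with probability at least $7/8$. The regret is therefore at least

$$C_0\cdot\frac{a}{k^2\sqrt T}\sqrt{\frac{m'}5}\cdot\frac T4\gtrsim\frac{C\sqrt{mT}}{\log^{3/2}m}.\qquad∎$$

### Proof of Theorem 6

**The instance.** Let $N=A-1$ and set

$$p=\frac1{8N},\qquad\gamma=\frac N{8T},\qquad k_0=\Big\lceil\frac{\log(8N)}\gamma\Big\rceil,\qquad\sigma^2=\frac1{2k_0\log(16mN)}.$$

Let $c=\mathbb E(Z/8-2)_+\in(0,1)$ for a standard Gaussian $Z$, and let $\delta=\min\{\gamma,\ p/11,\ c\sigma/2\}$.

Column $A$ is known and equals $(0,\sigma,\dots,\sigma)$. For $j\le N$, the objective entry $R_{1j}$ is $\delta^j$ with probability $p$ and $-\delta^jp/2$ otherwise, so its mean is at least $\delta^jp/2$. The constraint entries of these columns are $\mathcal N(\sigma,\sigma^2)$. All entries are independent.

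The constraints are observed with independent standard Gaussian noise. Independently, the objective is observed as $R_{1j}/\gamma$ with probability $\gamma$, in which case we say that $j$ is *revealed*, and as zero otherwise. A zero carries no information. Since $\delta\le\gamma$, condition (1) holds by Hoeffding's lemma.

Column $A$ is feasible, so $V^\star\ge0$. The value of the linear program is at most $\delta$, so dual feasibility at column $A$ gives $\sigma\sum_{i\ge2}\lambda^\star_i\le\delta\le\sigma$. Hence $\|\lambda^\star\|^2\le2$, and the prior is admissible.

**VBOS in a regular round.** Call round $t$ *regular* if:

- some column $j\le N$ is unrevealed, and every revealed objective is negative;
- $n^t_j\le k_0$ for all $j\le N$;
- every constraint entry has posterior mean in $[0,2\sigma]$.

The entries remain independent under the posterior. In a regular round, $\lambda^\top R_j$ is therefore $R_{1j}$ plus an independent variable with non-negative mean, and adding such a variable cannot decrease $g$. The minimum over $\Lambda_C$ is attained at $(1,0,\dots,0)$, so

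$$\mathcal G^t(\pi)=\sum_jg(\pi_j;R_{1j}).$$

VBOS puts no mass on a revealed column, since moving that mass to column $A$ would increase $\mathcal G^t$.

Let $k$ be the first unrevealed column. We claim that $\pi^t_k\ge1/(2e)$. For centered $Y$ we have $\log\mathbb E^te^{Y/\tau}\ge0$, so for $x\le1/e$,

$$g(x;Y)\le ex\log(1/x)\,g(1/e;Y)\le g(1/e;Y).$$

For general $Y$ this gives $g(1/e;Y)-g(x;Y)\ge(1/e-x)\mathbb E^tY$. If $\pi_k<1/(2e)$, then

$$\mathcal G^t(\pi)\le g(\pi_k;R_{1k})+\delta^{k+1}\le g(1/e;R_{1k})-\frac{\delta^kp}{4e}+\delta^{k+1}<g(1/e;R_{1k}).$$

The right side is attained by putting mass $1/e$ on column $k$ and the rest on column $A$. This proves the claim.

Under the posterior, each $(R\pi^t)_i$ with $i\ge2$ is thus Gaussian with mean at most $2\sigma$. Its standard deviation is at least $\pi^t_k\sigma/\sqrt{1+k_0\sigma^2}\ge\sigma/8$, so its negative part has mean at least $c\sigma$. By Jensen's inequality for the norm, a regular round has

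$$\mathbb E^t[V^\star-r_t]\ge\sqrt{C^2-1}\;c\sigma\sqrt{m-1}-\delta\gtrsim C\sigma\sqrt m.$$

**All rounds are regular with probability at least $1/2$.** Each of the following events has probability at most $1/8$.

1. Some $R_{1j}$ is positive.
2. Some column $j\le N$ needs more than $k_0$ pulls to be revealed.
3. All $N$ columns are revealed within $T$ rounds. This follows from Markov's inequality.
4. The posterior mean of some constraint entry leaves $[0,2\sigma]$ within its first $k_0$ samples. Each such mean is a Gaussian martingale started at $\sigma$, with total variance at most $k_0\sigma^4$. It leaves with probability at most $2e^{-1/(2k_0\sigma^2)}=1/(8mN)$.

Outside these events every round is regular, by induction, because a revealed column is not pulled in a regular round. No round has negative regret, so

$$\mathrm{BayesRegret}(T)\gtrsim CT\sigma\sqrt m\gtrsim\frac{C\sqrt{mAT}}{\log(mA)}.\qquad∎$$

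### Proof of Lemma 3

Write $\|z\|_t^2=z^\top U_t^{-1}z$, and note that $\Sigma_t\preceq I\preceq U_t$.

**The bound $\ell\log A$.** Let $N^t_j=\sum_{s\le t}\pi^s_j$ and $M_j=\max_{t\le T}\pi^t_j$. Since $2U_t\succeq U_{t+1}\succeq\sum_jN^t_jx_jx_j^\top$, Cauchy–Schwarz gives

$$\|z_t\|_t^2\le2\sum_j(\pi^t_j)^2/N^t_j,$$

with $0/0=0$. Fix $j$. The rounds with $\pi^t_j<M_j/T$ contribute at most $M_j$ to $\sum_t(\pi^t_j)^2/N^t_j$. In the other rounds $N^t_j\in[M_j/T,\,TM_j]$, so they contribute at most $M_j(1+2\ell)$. Now apply Lemma 1.

**The bound $\ell\sqrt{d\ell}$.** The usual determinant argument gives

$$\sum_{t\le T}\mathrm{tr}(U_t^{-1}\Sigma_t)\le2\log\det U_{T+1}\le D:=2d\log(1+T).$$

Let $n$ be a power of two with $\sqrt D\le n<T/2$, and let $k=\lceil n/\sqrt D\rceil\le n$. Choose a deterministic $s_0\le n$ with $\mathbb E\,\mathrm{tr}(U_{s_0}^{-1}\Sigma_{s_0})\le D/n$.

Since $z_s=\mathbb E^sx_J$, the increments of $z_s$ after time $s_0$ are orthogonal in expectation for the $\mathcal F_{s_0}$-measurable norm $\|\cdot\|_{s_0}$. Hence

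$$\sum_{s\ge s_0}\mathbb E\|z_{s+1}-z_s\|_{s_0}^2\le\mathbb E\|x_J\|_{s_0}^2=\mathbb E\,\mathrm{tr}(U_{s_0}^{-1}\Sigma_{s_0})\le D/n.$$

For $2n<t\le\min(4n,T)$, let $\bar z_t$ be the average of $z_{t-k},\dots,z_{t-1}$. Since $\Sigma_s\succeq z_sz_s^\top$, we have $U_t\succeq k\bar z_t\bar z_t^\top$, and so $\|\bar z_t\|_t^2\le1/k$.

The difference $z_t-\bar z_t$ is a combination of the last $k$ increments with coefficients in $[0,1]$. Each increment is used for at most $k$ values of $t$, and $\|\cdot\|_t\le\|\cdot\|_{s_0}$. Summing over this block of rounds,

$$\sum_t\mathbb E\|z_t\|_t^2\le2\Big(\frac{2n}k+\frac{kD}n\Big)\le8\sqrt D.$$

There are $O(\ell)$ blocks. They cover all rounds except at most the first $4\sqrt D$, each of which contributes at most one. ∎

### Proof of Theorem 7

By the Kiefer–Wolfowitz theorem [18], we can change coordinates so that $\|x_j\|\le1$ for all $j$ and $\sum_j\omega_jx_jx_j^\top=I/d$ for some $\omega\in\Delta_A$. Then $\|\Theta\|_F^2=d\sum_j\omega_j\|R_j\|^2\le d$. We bound the two sums in (5).

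**The first sum.** We quantize $J$, as in [17]. Partition the unit ball into at most $(5T)^d$ cells of diameter at most $1/T$, and let $\tilde J$ be the cell containing $x_J$. Its entropy is at most $H=\min\{\log A,\ d\log(5T)\}$. With $u_t$ as in the proof of Theorem 4, put

$$p_k=\mathbb P^t(\tilde J=k),\qquad\theta_k=\mathbb E^t[(\Theta-\mathbb E^t\Theta)^\top u_t\mid\tilde J=k],\qquad y_k=\mathbb E^t[x_J\mid\tilde J=k].$$

Then

$$\|\xi_t\|=\mathbb E^t[u_t^\top(\Theta-\mathbb E^t\Theta)x_J]\le\sum_kp_k\theta_k^\top y_k+2\sqrt d/T.$$

Since $\sum_kp_ky_ky_k^\top\preceq\Sigma_t$, Cauchy–Schwarz gives

$$\Big(\sum_kp_k\theta_k^\top y_k\Big)^2\le d\sum_kp_k\theta_k^\top\Sigma_t\theta_k=d\sum_{k,j}p_k\pi^t_j(\theta_k^\top x_j)^2.$$

Given $\mathcal F_t$, the variable $u_t^\top o_{tj}$ is sub-Gaussian with variance proxy 2, and conditioning on $\tilde J=k$ shifts its mean by $\theta_k^\top x_j$. By the Donsker–Varadhan inequality, the squared shift is at most four times the KL divergence between the conditional and unconditional laws of $o_{tj}$.

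The last display is therefore at most $4dI_t$, where $I_t$ is the mutual information between $\tilde J$ and $(a_t,o_{ta_t})$ given $\mathcal F_t$. The chain rule gives $\sum_t\mathbb EI_t\le H$, and so

$$\mathbb E\sum_t\|\xi_t\|\le2\sqrt{dTH}+2\sqrt d.$$

**The second sum.** Let $V_t=4\ell I+\sum_{s<t}x_{a_s}x_{a_s}^\top$ and $\hat\Theta_t=\big(\sum_{s<t}o_{sa_s}x_{a_s}^\top\big)V_t^{-1}$, and take $\hat R^t_j=\hat\Theta_tx_j$. With $E_t=\sum_{s<t}\eta_{sa_s}x_{a_s}^\top$ we have

$$(\hat\Theta_t-\Theta)V_t^{1/2}=(E_t-4\ell\,\Theta)V_t^{-1/2}.$$

Let $K$ be the largest operator norm of this matrix over $t\le T$. For a fixed unit vector $u$, the self-normalized inequality [19, Theorem 1] states that with probability at least $1-e^{-x}$,

$$\|V_t^{-1/2}E_t^\top u\|^2\le2x+d\log(1+T)\qquad\text{for all }t\le T.$$

A union bound over a $1/2$-net of size $5^m$, together with $\|4\ell\,\Theta V_t^{-1/2}\|_F^2\le4\ell d$, gives $\mathbb EK^2\lesssim m+d\ell$.

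It remains to compare $V_t$ with $U_t$. For a fixed symmetric $M$ and a random symmetric $X$, we have $\mathbb E\,\mathrm{tr}\exp(M+X)\le\mathrm{tr}\exp(M+\log\mathbb Ee^X)$ [20, Corollary 3.3]. Also $\log\mathbb E^t\exp(-x_{a_t}x_{a_t}^\top)\preceq\log(I-\Sigma_t/2)\preceq-\Sigma_t/2$. Hence

$$\mathrm{tr}\exp\sum_{s<t}\big(\Sigma_s/2-x_{a_s}x_{a_s}^\top\big)$$

is a non-negative supermartingale started at $d$. With probability at least $1-d/T^2\ge1-1/T$ it never exceeds $e^{2\ell}$, and then $V_t\succeq U_t/2$ for all $t$. On the remaining event we use $z_t^\top V_t^{-1}z_t\le1$. By Cauchy–Schwarz and Lemma 3,

$$\mathbb E\sum_t\|(\hat\Theta_t-\Theta)z_t\|\le\Big(T\,\mathbb EK^2\;\mathbb E\sum_tz_t^\top V_t^{-1}z_t\Big)^{1/2}\lesssim\sqrt{T(m+d\ell)\,\ell\,\min\{\log A,\sqrt{d\ell}\}}.$$

Substituting the two bounds into (5) proves the theorem. ∎
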